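# SUFFICIENT DESCENT ALONG NEARBY SUBGRADIENTS: AN EXPONENTIAL LOWER BOUND FOR SMALL BUNDLE RADII IN HIGH DIMENSION

Claude

*Autonomous unpublished manuscript*

**Abstract.** The trust region and conjugate subgradient algorithm of Gardašević-Filipović and Djuranović-Miličić moves along convex combinations of subgradients computed within a distance $\mu$ of the current point. We ask how few such moves, each satisfying an Armijo inequality with a fixed constant $\sigma\in(0,1/2]$, can halve the optimality gap $\Delta$. The function is convex, $L$-Lipschitz and completely known, it has a minimizer within distance $R\ge\mu$, and the dimension is unrestricted. Put $\kappa=LR/\Delta$ and $\rho=R/\mu$. Without the Armijo inequality, $O(\kappa^2)$ moves suffice. We prove that with it, $\exp(\kappa^{1/5}/20)$ moves can be necessary when $\kappa$ is large and $\log\rho\ge\sqrt\kappa$. We also show that $5\rho^{2/3}$ moves, constructed from exact proximal points, always suffice, and that this order is exact for $\rho\le\kappa^6$.

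**Keywords:** nonsmooth convex optimization, conjugate subgradient method, bundle methods, Goldstein subdifferential, lower bounds.

## 1. INTRODUCTION

This paper concerns the problem
$$\min_{x\in\mathbb R^n}f(x),\tag{1.1}$$
where $f:\mathbb R^n\to\mathbb R$ is convex, possibly nondifferentiable, and attains its minimum $f^*$.

Many descent methods for (1.1) combine subgradients from a neighborhood of the current point. Examples are (i) Goldstein's method and its implementable versions (see [6], [8]), (ii) gradient sampling (see [3]), and (iii) the ball-proximal method (see [9], [15]). Gardašević-Filipović and Djuranović-Miličić [7] delete every cut computed at distance $\mu$ or more from the current point. They combine short conjugate subgradient steps [16] with trust region steps that may be much longer than $\mu$. They describe the long steps as the faster part of their algorithm, but give no rate.

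We study how far such a scheme can be improved by better choices of subgradients, weights and step lengths. We keep two requirements only: the subgradients come from the ball of radius $\mu$, and each move gives sufficient decrease. All other work is free. Let $N_\sigma(\kappa,\rho)$ be the worst-case number of moves needed to halve the gap, over all dimensions. For $0<\sigma\le1/2$ and $\kappa,\rho\ge1$ we prove
$$c_\sigma\min\{\kappa^4,\rho^{2/3}\}\le N_\sigma(\kappa,\rho)\le5\rho^{2/3}\tag{1.2}$$
with $c_\sigma>0$. The main result is
$$N_\sigma(\kappa,\rho)\ge\exp(\kappa^{1/5}/20)\qquad\text{if }\kappa\ge\kappa_0(\sigma)\text{ and }\log\rho\ge\sqrt\kappa.\tag{1.3}$$

The closest earlier work is that of Carmon et al. [5] (see also [4]). Repeated minimization over balls of radius $\mu$ halves the gap in $O(\rho)$ moves [5], [9]. The exponent $2/3$ is reached in [5] with momentum, so those iterations are not moves of the above kind. The matching lower bound in [5] rescales Nemirovski's function [13] and needs $\kappa$ of order at least $\rho^{1/3}$. No bound based on lack of first-order information can exceed $O(\kappa^2)$, because the subgradient method halves the gap within $4\kappa^2$ steps [14]. The lower bounds in (1.2) and (1.3) pass this limit.

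The examples in [2] and [16] defeat particular line search rules, whereas ours apply to every choice of moves. The lower bounds for Goldstein stationarity in [12] concern oracle calls on nonconvex functions. Acceleration by long steps without momentum is known for smooth functions [1].

Section 2 contains the definitions. Section 3 presents a model algorithm, and Section 4 proves its rate. The two lower bounds are proved in Sections 5 and 6.

## 2. THEORETICAL PRELIMINARIES

The norm is Euclidean, $B(x,\mu)$ is the closed ball, and $a_+$ is the componentwise positive part of $a$.

**Definition 2.1.** Let $\mu>0$ and $0<\sigma\le1/2$. A *move* from $x$, with *weight* $t>0$, leads to $x^+=x-tp$, where
$$p\in\operatorname{conv}\bigcup_{y\in B(x,\mu)}\partial f(y),\qquad f(x^+)\le f(x)-\sigma t\|p\|^2.\tag{2.1}$$

We write a sequence of moves as $x_{k+1}=x_k-t_kp_k$. Consider all $n$, all convex $L$-Lipschitz functions $f$ on $\mathbb R^n$, and all $x_1$ within distance $R$ of a minimizer with $f(x_1)-f^*=\Delta>0$. Then $N_\sigma(\kappa,\rho)$ is the supremum of the least number of moves that reach a point with $f-f^*\le\Delta/2$. By scaling $x$ and $f$, it depends only on $\sigma$, $\kappa=LR/\Delta$ and $\rho=R/\mu$. It is nondecreasing in $\kappa$ and in $\rho$.

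**Proposition 2.1.** *Suppose that the algorithm of [7], with parameters $\beta,\eta,\mu$, stores each subgradient with the point where it was computed, as in [7, (3.1)]. Then every change of its current point is a move with $\sigma=\min\{\beta,\eta\}/2$.*

*Proof.* In both kinds of step, $p$ is a convex combination of bundle subgradients. In Step 5 of [7] we have $t=1$. The model is 1-strongly convex and is at most $f(x_k)$ at $x_k$, so the predicted reduction is at least $\|p\|^2/2$. The ratio test then gives (2.1) with $\beta/2$. For Step 7, inequality (4.5) of [7] is (2.1) with $\eta/2$. □

The convergence proof in [7] instead attaches a null-step subgradient to the current point. Such a cut need not lie below $f$, and we make no claim about that variant.

We use three standard facts (for the calculus rules, see [10]).

**(F1)** If $\varphi=(\varphi_r)$ is a finite family of convex functions, then $\Phi=\|\varphi_+\|$ is convex. Its subgradients at $y$ have the form $\sum u_rg_r$, where $g_r\in\partial\varphi_r(y)$, $u\ge0$, $\|u\|\le1$, and $u_r=0$ if $\varphi_r(y)<0$. If $\Phi(y)>0$, then $u=\varphi_+(y)/\Phi(y)$.

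**(F2)** If $P$ is the projection onto a closed convex set, then $I-P$ is nonexpansive. Outside the set, the distance function has gradient $(y-Py)/\|y-Py\|$.

**(F3)** If $a\ne0$ and $\|a'-a\|\le\|a\|/2$, then $\langle a,a'\rangle\ge\frac{\sqrt3}2\|a\|\|a'\|$.

The next lemma is the property of Nemirovski's function that is also used in [5].

**Lemma 2.1.** *Let $c>2\mu$ and let $z\in\mathbb R^b$ satisfy $z_l=\dots=z_b=0$. For $y\in B(z,\mu)$, the maximum of $-ic-y_i$ over $i$ is not attained at any $i>l$.*

*Proof.* For $i>l$, the $i$-th term minus the $l$-th is at most $2\mu-c<0$. □

## 3. A MODEL ALGORITHM

Let $\operatorname{prox}_t(x)$ be the minimizer of $f(y)+\|y-x\|^2/(2t)$. A long proximal step uses a subgradient from a distant point, so it is not a move. We replace that subgradient by a nearby one, using a second proximal step from the reflected point.

**Algorithm**

- **Step 0:** Choose $x_1$ and $\mu>0$. Set $k=1$.
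- **Step 1:** If $x_k$ is optimal, stop. Otherwise find $\tau_k>0$ such that $z_k=\operatorname{prox}_{\tau_k}(x_k)$ satisfies
$$\tau_k\big(f(x_k)-f(z_k)\big)-\|x_k-z_k\|^2=\mu^2.\tag{3.1}$$
- **Step 2:** Compute $w_k=\operatorname{prox}_{\tau_k}(2x_k-z_k)$.
- **Step 3:** Set $x_{k+1}=(z_k+w_k)/2$, increase $k$ by one and return to Step 1.

**Remark 1.** Equation (3.1) has a solution. Its left side is continuous in $\tau_k$ and tends to $0$ as $\tau_k\to0$. It tends to infinity as $\tau_k\to\infty$, since then $f(z_k)\to f^*$ and $z_k$ stays bounded.

**Remark 2.** The algorithm uses exact proximal points of $f$. Its purpose is to show that short sequences of moves exist. We do not bound the work needed to find them.

## 4. CONVERGENCE PROOF

Assume $f^*=0$, and let $x^*$ be a minimizer. Put
$$v_k=\frac{x_k-z_k}{\tau_k}\in\partial f(z_k),\qquad a_k=\frac\mu{\tau_k},\qquad H_k=\|v_k\|^2+\frac{a_k^2}2.$$

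**Lemma 4.1.** *Each iteration is a move with $\sigma=1/2$ along a single subgradient, and*
$$f(x_k)-f(x_{k+1})\ge\tfrac38\tau_kH_k,\tag{4.1}$$
$$\|x_{k+1}-x^*\|^2+\tau_kf(x_{k+1})\le\|x_k-x^*\|^2.\tag{4.2}$$
*If $x_{k+1}$ is not optimal, then also*
$$H_{k+1}+a_{k+1}^2\le H_k.\tag{4.3}$$

*Proof.* We omit the index $k$ and mark the index $k+1$ by a prime. Let
$$h(y)=f(y)-f(z)-\langle v,y-z\rangle\ge0.$$
By (3.1), $E:=h(x)=\mu^2/\tau$. Put $d=(x-w)/\tau$. By Step 2, $g=v+d\in\partial f(w)$, so $d\in\partial h(w)$ and
$$E\ge h(w)+\tau\|d\|^2.$$
Hence $\|x-w\|\le\mu$. Also $x'=x-\frac\tau2g$, and convexity gives $h(x')\le h(w)/2\le(E-\tau\|d\|^2)/2$. Therefore
$$f(x)-f(x')=E-h(x')+\tfrac\tau2\langle v,g\rangle\ge\tfrac E2+\tfrac\tau2\big(\|d\|^2+\langle v,d\rangle+\|v\|^2\big).$$
The last bracket is at least $\|g\|^2/2$, which gives (2.1) with $t=\tau/2$. It is also at least $\frac34\|v\|^2$, which gives (4.1).

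Let $\ell(y)=f(w)+\langle g,y-w\rangle$. Convexity gives
$$f(x')-\ell(x')\le\tfrac12\big(f(z)-\ell(z)\big)\le\tfrac12\langle d,w-z\rangle=\tfrac\tau2\langle d,g-2d\rangle\le\tfrac\tau{16}\|g\|^2.$$
Since $\ell(x^*)\le0$, we obtain $\langle g,x'-x^*\rangle\ge f(x')-\tau\|g\|^2/16$. Now (4.2) follows from
$$\|x-x^*\|^2=\|x'-x^*\|^2+\tau\langle g,x'-x^*\rangle+\tfrac{\tau^2}4\|g\|^2.$$

Finally, $f(x')-f(z')=h(x')-h(z')+\tau'\langle v,v'\rangle\le E/2+\tau'\langle v,v'\rangle$. Thus
$$E'\le\tfrac E2+\tau'\langle v-v',v'\rangle\le\tfrac E2+\tfrac{\tau'}2\big(\|v\|^2-\|v'\|^2\big).$$
Multiplying by $2/\tau'$ gives $2a'^2-aa'\le\|v\|^2-\|v'\|^2$. Together with $aa'\le(a^2+a'^2)/2$, this gives (4.3). □

**Theorem 4.1.** *Let $f:\mathbb R^n\to\mathbb R$ be convex, with a minimizer within distance $R=\rho\mu$ of $x_1$. For every integer $J\ge1$, the Algorithm reduces the gap by the factor $2^J$ within $J+4(\rho J)^{2/3}$ moves. In particular, $N_\sigma(\kappa,\rho)\le5\rho^{2/3}$ for $\rho\ge1$ and $\sigma\le1/2$.*

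*Proof.* Consider $m$ consecutive moves, renumbered $1,\dots,m$, whose initial and final values all lie in an interval $(\delta,2\delta]$. Let $T_j=\tau_1+\dots+\tau_j$, and let $Q$ be the decrease of $\|x-x^*\|^2$ over these moves. By (4.2), $T_m\delta\le Q$.

From (4.3) and $2H_k\ge a_k^2$ we get $3H_k\ge\sum_{j=k}^ma_j^2$. Summing (4.1) then gives
$$\delta\ge\frac{\mu^2}8\sum_{j=1}^m\frac{T_j}{\tau_j^2}.$$
As in [4] and [5], we finish with Hölder's inequality:
$$m^3\le\Big(\sum_j\frac{T_j}{\tau_j^2}\Big)\Big(\sum_j\frac{\tau_j}{\sqrt{T_j}}\Big)^2\le\frac{8\delta}{\mu^2}\cdot4T_m\le\frac{32Q}{\mu^2}.$$
Apply this with $\delta=2^{-i}f(x_1)$ for $i=1,\dots,J$. The corresponding counts satisfy $\sum m_i^3\le32\rho^2$, so $\sum m_i\le4(\rho J)^{2/3}$. At most $J$ further moves leave one of these intervals. □

## 5. SHARPNESS OF THE EXPONENT

The next example has two layers. The first limits the length of a move. The second forces many short moves between the long ones.

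Let $b$ be an integer, large in terms of $\sigma$, and put
$$\alpha=\sqrt{\frac\sigma{2b}},\quad\Gamma=\frac{23}{\sqrt\sigma},\quad S=\frac{\alpha b^2}8,\quad r=\frac{6\alpha b}\sigma,\quad\theta=\frac\alpha{2\Gamma\sqrt b},\quad\mu=\frac{\theta r}{10b}=\frac3{20\Gamma b^{3/2}}.$$
For $x=(\xi,s,z)\in\mathbb R^b\times\mathbb R\times\mathbb R^{b\times b}$ define
$$h=\max_{1\le i\le b}(b+1-i-\xi_i)_+,\qquad\psi_j=\max_{1\le l\le b}\{\theta(s-jr)-5\mu l-z_{jl}\}\quad(1\le j\le b),$$
$$f=h+\alpha(S-s)_++\Gamma\|\psi_+\|.\tag{5.1}$$
The map $\psi$ is 2-Lipschitz, and $f$ is convex and $3\Gamma$-Lipschitz. It vanishes at the point $\xi_i=b$, $s=S$, $z_{jl}=\theta S$, whose norm is at most $2b^{3/2}$. At $x_1=0$ the gap is $\Delta=b+\sigma b/16$.

Consider moves from $x_1=0$, and let $x_{N+1}$ be the first point with $f\le\Delta/2$. For $k\le N$, call the $k$-th move *settled* if $\|\psi_+(x_k)\|\le4\mu$.

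**Lemma 5.1.** *The moves that are not settled have total weight at most $b^2/64$. Each settled move has weight at most $6b/\sigma$.*

*Proof.* Suppose the $k$-th move is not settled. Let $u^0=\psi_+(x_k)/\|\psi_+(x_k)\|$, and let $\zeta$ be the unit vector whose $z_{jl}$-entries are $-u_j^0/\sqrt b$. By (F1) and (F3), every subgradient $g$ on $B(x_k,\mu)$ satisfies $\langle g,\zeta\rangle\ge\Gamma/(2\sqrt b)$. Hence $\|p_k\|^2\ge\Gamma^2/(4b)$. The total decrease is at most $2b$, so by (2.1) these moves have total weight at most $8b^2/(\sigma\Gamma^2)\le b^2/64$.

The coordinates $\xi_i$ never decrease, so $h$ never increases. Let $V$ be the largest index with $\xi_V>0$ at $x_k$, or $V=0$ if there is none. If $V\ge1$, the $V$-th piece of $h$ was active within distance $\mu$ of an earlier point with $\xi_V=0$. In either case $h(x_k)\le b+1-V+2\mu$. Lemma 2.1 gives $h(x_{k+1})\ge b-1-V$. Thus one move lowers $h$ by at most $2+2\mu$.

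For a settled move, $f(x_k)>b/2$ implies $h>0$ on $B(x_k,\mu)$. The $\xi$-entries of $p_k$ therefore sum to $-1$, and $\|p_k\|^2\ge1/b$. The coordinate $s$ increases by at most $\alpha t_k$. Hence
$$\frac{\sigma t_k}b\le2+2\mu+\alpha^2t_k+4\Gamma\mu\le3+\frac{\sigma t_k}{2b},$$
which gives $t_k\le6b/\sigma$. □

**Theorem 5.1.** *For $0<\sigma\le1/2$ there is $c_\sigma>0$ such that $N_\sigma(\kappa,\rho)\ge c_\sigma\min\{\kappa^4,\rho^{2/3}\}$ for all $\kappa,\rho\ge1$.*

*Proof.* At $x_{N+1}$ we have $h\le5b/8$, so
$$\sum_kt_k\ge\sum_i\xi_i\ge\tfrac12(3b/8)^2>b^2/16.$$
Keep only the moves up to and including the first one at which the accumulated weight reaches $b^2/16$. Their starting points satisfy $s\le S/2$. By (F1) and $\Gamma\theta\sqrt b=\alpha/2$, each of them increases $s$ by an amount between $\alpha t_k/2$ and $\alpha t_k$. By Lemma 5.1, the settled ones increase $s$ by at most $r$ each, and in total by at least
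$$\alpha b^2/32-\alpha b^2/64=\sigma br/384.$$

Select the first settled move. Then repeatedly select the first settled move whose starting value of $s$ exceeds that of the last selected one by at least $2r$. The settled moves from one selection up to, but excluding, the next increase $s$ by at most $3r$. So at least $\sigma b/1152$ moves are selected.

Let $k<k'$ be consecutive selected indices. Choose an integer $j\ge1$ with $s_k\le jr\le s_k+r$. Since $s_k\le S/2=\sigma br/96$, we have $j\le b$. As long as $s\le jr$ and the $j$-th row of $z$ is zero, $\psi_j$ is negative on the ball about the current point. Hence this row is still zero at $x_k$. At $x_{k'}$ we have $s\ge(j+1)r$ and $\psi_j\le4\mu$, so
$$z_{jb}\ge\theta r-5\mu b-4\mu>0.$$
By Lemma 2.1, a move raises the index of the last nonzero entry of the row by at most one. Therefore $k'-k\ge b$.

For large $b$ this proves $N_\sigma(6\Gamma\sqrt b,\,14\Gamma b^3)\ge\sigma b^2/2000$. Take the largest $b$ allowed by $\kappa$ and $\rho$. If no sufficiently large $b$ is allowed, use $N_\sigma\ge1$ and decrease $c_\sigma$. □

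## 6. AN EXPONENTIAL LOWER BOUND

We now nest many layers. Each consists of chains whose coordinates become nonzero one after another, as in the standard examples of [14]. Progress along a chain creates a new, much smaller chain, and a steep penalty forbids further long moves until that chain is finished. The recursion is in the spirit of Klee and Minty [11]. The main difficulty is that a method could climb the penalty and use the later decrease to pay for arbitrary moves. The maximum in (6.2) prevents this by hiding the small chains wherever the penalty is large.

Fix integers $D\ge2$ and $b\ge25D$, with $b$ large in terms of $\sigma$. Put
$$\theta=b^{-10D},\quad\mu=\theta^{D+1},\quad K=Db^4,\quad B_j=(\theta b^2)^j,\quad c_j=(\theta b^{-2})^j\quad(0\le j\le D).$$
Then
$$K\le b^5,\qquad B_j=b^{4j}c_j,\qquad K\mu\le b^{-11}c_D,\qquad b^{D+3}B_{j+1}\le b^{-9}c_j\quad(j<D).\tag{6.1}$$

A *chain* is a list $\xi_1,\dots,\xi_b$ of coordinates. There is one chain of level 1. Each coordinate of level $j<D$ is the *parent* of one chain of level $j+1$. A point is $x=(s,x^1,\dots,x^D)$, where $s\in\mathbb R$ and $x^j$ collects the $b^j$ coordinates of level $j$.

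In a chain of level $j$, the *residual* of $\xi_l$ is $\xi_{l-1}-\xi_l-c_j$. Here $\xi_0$ is $\theta$ times the absolute value of the parent, and $\xi_0=\theta$ at level 1. Let $\Phi_j$ be the norm of the positive parts of all residuals of level $j$.

Let $S_j(x^j)$ be $x^j$ minus its projection onto the cube $[-c_j,c_j]^{b^j}$, and put
$$W(x)=\Big(\sum_{j=1}^D\big(\|S_j(x^j)\|-B_j\big)_+^2\Big)^{1/2}.$$
This is the distance from $x$ to a closed convex set. Define
$$f(x)=(1-s)_++\max_{0\le d\le D}\big\{\Phi_1(x)+\dots+\Phi_d(x)+(2D-d)b^4W(x)\big\}.\tag{6.2}$$

The function $f$ is convex, and $1\le f(0)\le1+\theta$. It vanishes when $s=1$ and all coordinates of level $j$ equal $\theta^j$, at a point of norm at most 2.

The residual vector of each level is 3-Lipschitz. So for each $d$ the terms not involving $W$ have a $b$-Lipschitz sum, while the coefficient of $W$ lies in $[K,2K]$. Thus $f$ is $(b^5/2)$-Lipschitz. Using an index $d$ active at $x$, we also get
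$$f(x)-f(x')\le b\|x-x'\|+2KW(x)-KW(x').\tag{6.3}$$
Since $\|y^j-S_j(y^j)\|\le c_jb^{j/2}\le b^{-3}B_j$, we have
$$\|y^j\|\le(1+b^{-3})B_j+W(y),\qquad\Phi_j(y)\le3B_j+3W(y).\tag{6.4}$$

Call a subgradient at $y$ *elementary* if it comes from a single active index $d$ in (6.2). Every $p$ in (2.1) is a convex combination of elementary subgradients on $B(x,\mu)$.

Let $A$ act on each chain by $(A\xi)_1=-\xi_1$ and $(A\xi)_l=\xi_{l-1}-\xi_l$ for $l\ge2$. Then $\|A\|\le2$ and $\|A^{-1}\|\le b$. By (F1), the level-$j$ block of an elementary subgradient at $y$ is
$$A^Tu+e+\omega S_j(y^j),\tag{6.5}$$
with the following properties.

- If $d<j$, then $u=0$. Otherwise $u$ is the vector of (F1) for $\Phi_j$. On each chain, $(A^Tu)_l=u_{l+1}-u_l$ with $u_{b+1}=0$.
- We have $\|e\|\le\theta$, and $e=0$ if $j=D$. An entry of $e$ vanishes if the first residual of that coordinate's child chain is negative.
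- We have $0\le\omega\le2K/B_j$, and $\omega=0$ unless $\|S_j(y^j)\|\ge B_j$.

Fix a sequence of at most $b^D$ moves from $x_1=0$. Let $Z_k$ be the set of chain coordinates that vanish at all of $x_1,\dots,x_k$. The *successors* of a coordinate are the next coordinate of its chain and the first coordinate of its child chain, when these exist. Its *descendants* are obtained by taking successors one or more times.

**Lemma 6.1.** *(a) All descendants of a member of $Z_k$ belong to $Z_{k+1}$.*

*(b) Suppose $\xi_{l+1}\in Z_k\setminus Z_{k+1}$ in a chain of level $j$, with $l\ge1$. Then $\xi_l\ge c_j/2$ at $x_k$, and some $d\ge j$ is active at a point of $B(x_k,\mu)$.*

*Proof.* By induction, $Z_k$ contains the descendants of its members. Let $v\in Z_k$. On $B(x_k,\mu)$, the coordinate $v$ and its successors have absolute value at most $\mu$. So the $v$-entry of $S_j$ vanishes there, and the residuals of the successors are negative.

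By (6.5), $v$ can change only if its own residual is nonnegative at a point of the ball where some $d\ge j$ is active. This is impossible if $v$ is a successor of a member of $Z_k$, which proves (a). For $v=\xi_{l+1}$ it requires $\xi_l\ge c_j-2\mu$, which proves (b). □

**Lemma 6.2.** *If $W(x)\le2\mu$ and $\Phi_i(x)>c_i$, then every move from $x$ has weight and length at most $b^3B_i$.*

*Proof.* On $B(x,\mu)$ we have $\Phi_i\ge c_i-3\mu>3K\mu\ge KW$. Hence only indices $d\ge i$ are active there. Let $u^0$ be the vector of (F1) for $\Phi_i$ at $x$, and put
$$\zeta=A^{-1}u^0+2b\,x^i/B_i.$$
By (6.4), $\|\zeta\|\le4b$.

Consider (6.5) at level $i$, at a point $y\in B(x,\mu)$. We have $\|x^i-S_i(y^i)\|\le B_i/2$. If $\omega>0$, this gives $\langle S_i(y^i),x^i\rangle\ge\|S_i(y^i)\|B_i/2$, and hence $\langle S_i(y^i),\zeta\rangle\ge0$.

The residuals at $y$ are positive on the support of $u$. So, reading $\|y^0\|$ as 1,
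$$\langle u,Ax^i\rangle\ge-\theta\|y^{i-1}\|-2\mu\ge-2\theta B_{i-1}=-2B_i/b^2.$$
By (F3), $\langle u,u^0\rangle\ge\sqrt3/2$. Thus the inner product of (6.5) with $\zeta$ is at least $\sqrt3/2-4/b-4b\theta\ge1/2$. It follows that $\|p^i\|\ge1/(8b)$.

From (2.1) and (6.3),
$$\sigma t\|p\|^2+KW(x^+)\le bt\|p\|+4K\mu.\tag{6.6}$$
Hence $W(x^+)\le tb^2/(4\sigma K)+4\mu\le t/(16b)+4\mu$. By (6.4),
$$\frac t{8b}\le\|x^i\|+\|(x^+)^i\|\le3B_i+\frac t{16b},$$
so $t\le48bB_i$. Finally, (6.6) gives $t\|p\|\le bt/\sigma+2\sqrt{K\mu t/\sigma}\le b^3B_i$. □

For $0\le j\le D$, call $x$ *$j$-free* if $W(x)\le2\mu$ and $\Phi_i(x)\le c_i$ for all $i>j$. For $j<D$, a $j$-free point is also $(j+1)$-free.

**Lemma 6.3.** *Let $0\le j<D$. If none of $x_k,\dots,x_{k'-1}$ is $j$-free, then*
$$\sum_{m=k}^{k'-1}t_m\big(\|p_m\|+K\big)\le\frac{24}\sigma W(x_k)+\frac{c_j}{b^2}.$$

*Proof.* By Lemma 6.2 and (6.1), the moves starting where $W\le2\mu$ have total length and total weight at most $\varepsilon=b^{-9}c_j$.

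For each remaining move, (F2) and (F3) give $\|p_m\|\ge\frac{\sqrt3}2K-b\ge K/2$. Let $\Lambda$ be the total length of these moves. By (2.1) and (6.3),
$$\sigma K\Lambda/2\le b(\Lambda+\varepsilon)+2KW(x_k).$$
Hence $\Lambda\le\varepsilon+8W(x_k)/\sigma$. The required sum is at most $3\Lambda+(K+1)\varepsilon$, and the claim follows. □

The next lemma shows that a chain advances by only a few coordinates before a $j$-free point must be reached.

**Lemma 6.4.** *Consider a chain of level $j<D$ and an index $l\ge1$ with $l+4D\le b$. Suppose that $\xi_l\in Z_k$, that $\xi_b\notin Z_{k^*}$, and that $x_{k^*}$ is $j$-free. Then there is $k'\in(k,k^*]$ such that $x_{k'}$ is $j$-free, $\xi_{l+4D}\in Z_{k'}$, and $\xi_i\ge c_j/4$ at $x_{k'}$ for some $i\ge l$.*

*Proof.* Let $k_1$ be the last index with $\xi_{l+1}\in Z_{k_1}$. By Lemma 6.1, $k<k_1<k^*$. At $x_{k_1}$ we have $\xi_l\ge c_j/2$ and $\xi_i=0$ for $i>l$. Let $k'\ge k_1$ be the first index at which the point is $j$-free. If $k'=k_1$ we are done, so suppose $k'>k_1$. Put
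$$M=\max\{\Phi_j(x_{k_1}),c_j\}.$$

By Lemma 6.1(b), some $d\ge j$ is active at a point $y\in B(x_{k_1},\mu)$. Comparing it with the index $j-1$ and using (6.4), we get
$$b^4W(y)\le\sum_{i\ge j}\Phi_i(y)\le\Phi_j(y)+c_j+3DW(y).$$
Hence $W(x_{k_1})\le M/b^3$, and then (6.4) gives $M\le4B_j$. By Lemma 6.3,
$$\sum_{m=k_1}^{k'-1}t_m\big(\|p_m\|+K\big)\le\frac{2M}{b^2}.\tag{6.7}$$

Let $k_1\le m<k'$. We claim that every elementary subgradient on $B(x_m,\mu)$ satisfies, on our chain,
$$u_i\le\frac2M\big(|\xi_{i-1}|+|\xi_i|\big)\qquad(2\le i\le b),\tag{6.8}$$
where the coordinates are those of $x_m$. Indeed, on this ball the residual of $\xi_i$ is at most $|\xi_{i-1}|+|\xi_i|-c_j/2$. If $M=c_j$, the claim follows because $u_i\le1$ and $u_i=0$ when the residual is negative. Otherwise (6.7) gives $\Phi_j\ge M/2$ on the ball, and the claim follows from (F1).

Let $Y_i$ be the maximum of $|\xi_{i'}|$ over $i'\ge i$ and over the points $x_{k_1},\dots,x_{k'}$. The last term of (6.5) contributes at most $8K|\xi_i|/M$ in absolute value to the $\xi_i$-entry. So for $i>l$ that entry has absolute value at most $16KY_{i-1}/M+\theta$. These coordinates start at zero, and $\theta M\le c_j/b$. Thus (6.7) gives
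$$Y_i\le\frac{Y_{i-1}+c_j}b\qquad(i>l).$$By (6.4) and (6.7), $Y_l\le2B_j\le b^{4D-3}c_j$. Therefore $Y_{l+4D-2}<c_j/2$, and Lemma 6.1 gives $\xi_{l+4D}\in Z_{k'}$.

For the last assertion, note that the term $-u_i$ can only increase $\xi_i$. The same estimate without this term shows that each $\xi_i$ with $i\ge l$ decreases in total by at most $(Y_l+c_j)/b\le3Y_l/b$. These coordinates are nonnegative at $x_{k_1}$, so $Y_l$ is attained as a positive value of one of them. At $x_{k'}$ that coordinate is at least $(1-3/b)Y_l\ge c_j/4$. □

These lemmas yield the main theorem.

**Theorem 6.1.** *For $0<\sigma\le1/2$ there is $b_0(\sigma)$ such that, for all integers $D\ge2$ and $b\ge\max\{25D,b_0(\sigma)\}$,*
$$N_\sigma\big(b^5,\,b^{16D^2}\big)\ge\Big(\frac b{5D}\Big)^D.$$
*The example has dimension $1+b+\dots+b^D$.*

*Proof.* The function (6.2), with $R=2$, has $\kappa\le b^5$ and $\rho=2/\mu\le b^{16D^2}$. Take a sequence of moves from $0$ that halves the gap. We may assume that it has at most $b^D$ moves. Put $q=\lfloor(b-1)/(4D)\rfloor\ge b/(5D)$.

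We prove the following statement by downward induction on $j$.

> If a chain of level $j$ has $\xi_1\in Z_k$ and $\xi_b\notin Z_{k^*}$, and $x_{k^*}$ is $j$-free, then $k^*-k\ge q^{D-j+1}$.

For $j=D$, Lemma 6.1(a) gives $k^*-k\ge b\ge q$.

For $j<D$, apply Lemma 6.4 with $l=1$, and consider the child chain of the resulting coordinate $\xi_i$. Its first coordinate belongs to $Z_k$. At $x_{k'}$ all its residuals are at most $c_{j+1}$, so its last coordinate is at least
$$\theta c_j/4-2bc_{j+1}=\theta c_j(1/4-2/b)>0.$$
The induction hypothesis gives $k'-k\ge q^{D-j}$. Since $\xi_{1+4D}\in Z_{k'}$, we can repeat the argument from $k'$ with $l=1+4D$. This can be done $q$ times in all, on consecutive intervals inside $[k,k^*]$. The statement follows.

Halving the gap requires $s\ge1/4$. If no point of the sequence were 0-free, Lemma 6.3 would bound the total length of the moves by $b^{-2}$. So some $x_{k^*}$ is 0-free. At that point the chain of level 1 has $\xi_b\ge\theta-2bc_1>0$. The statement with $j=k=1$ gives $k^*-1\ge q^D$. □

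**Corollary 6.1.** *Let $0<\sigma\le1/2$. Then (1.3) holds. Moreover, for each fixed integer $D\ge2$, we have $N_\sigma(\kappa,\kappa^{4D^2})\ge\kappa^{D/6}$ for all sufficiently large $\kappa$.*

*Proof.* Take $b=\lfloor\kappa^{1/5}\rfloor$. The second assertion follows at once from Theorem 6.1. For (1.3), take $D=\lfloor b/25\rfloor$. For large $\kappa$ we have $16D^2\log b\le\sqrt\kappa$ and $5^D\ge\exp(\kappa^{1/5}/20)$. □

## 7. CONCLUSION

Long steps on a local bundle can reduce the number of moves per halving from order $\rho$ to order $\rho^{2/3}$. In unrestricted dimension, under a fixed sufficient decrease condition, this is best possible for $\rho\le\kappa^6$. In the same setting, no bound polynomial in $\kappa$ and $\log\rho$ exists, even with complete knowledge of the function. To obtain one, a method must use distant subgradients, leave their convex hull, or relax sufficient decrease.

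We have not determined the exact order of $N_\sigma$ for $\rho>\kappa^6$, or its behavior in fixed dimension.

## REFERENCES

1. Altschuler J. M., Parrilo P. A., *Acceleration by stepsize hedging I: Multi-step descent and the silver stepsize schedule*, arXiv:2309.07879, 2023.
2. Asl A., Overton M. L., *Analysis of the gradient method with an Armijo–Wolfe line search on a class of non-smooth convex functions*, Optimization Methods and Software **35**, 223–242, 2020.
3. Burke J. V., Lewis A. S., Overton M. L., *A robust gradient sampling algorithm for nonsmooth, nonconvex optimization*, SIAM Journal on Optimization **15**, 751–779, 2005.
4. Carmon Y., Hausler D., Jambulapati A., Jin Y., Sidford A., *Optimal and adaptive Monteiro–Svaiter acceleration*, arXiv:2205.15371, 2022.
5. Carmon Y., Jambulapati A., Jiang Q., Jin Y., Lee Y. T., Sidford A., Tian K., *Acceleration with a ball optimization oracle*, arXiv:2003.08078, 2020.
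6. Davis D., Drusvyatskiy D., Lee Y. T., Padmanabhan S., Ye G., *A gradient sampling method with complexity guarantees for Lipschitz functions in high and low dimensions*, Advances in Neural Information Processing Systems **35**, 2022.
7. Gardašević-Filipović M., Djuranović-Miličić N., *Minimization of a nondifferentiable function: an algorithm using trust region technique and conjugate subgradient method*, Facta Universitatis, Ser. Math. Inform. **30**, No. 5, 583–596, 2015.
8. Goldstein A. A., *Optimization of Lipschitz continuous functions*, Mathematical Programming **13**, 14–22, 1977.
9. Gruntkowska K., Li H., Rane A., Richtárik P., *The ball-proximal (="broximal") point method: a new algorithm, convergence theory, and applications*, arXiv:2502.02002, 2025.
10. Hiriart-Urruty J.-B., Lemaréchal C., *Convex Analysis and Minimization Algorithms I*, Springer, 1993.
11. Klee V., Minty G. J., *How good is the simplex algorithm?*, in Inequalities III, Academic Press, 159–175, 1972.
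12. Kornowski G., *The complexity of finding stationary points in nonsmooth nonconvex optimization*, arXiv:2609.17780, 2026.
13. Nemirovski A. S., Yudin D. B., *Problem Complexity and Method Efficiency in Optimization*, Wiley, 1983.
14. Nesterov Y., *Introductory Lectures on Convex Optimization*, Kluwer, 2004.
15. Richtárik P., Li H., *A sharper theory of ball-proximal optimization: convergence and radius selection*, arXiv:2609.35147, 2026.
16. Wolfe P., *A method of conjugate subgradients for minimizing nondifferentiable functions*, Mathematical Programming Study **3**, 145–173, 1975.
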